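\documentclass[aps,onecolumn,letterpaper,nofootinbib,notitlepage]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A Short Proof of the Quantum Reverse Shannon Theorem\\ for Mixed I.I.D. Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reverse Shannon theorem gives the amount of noiseless communication needed to reproduce a noisy channel. Khanian and Leung [arXiv:2504.07068] found the optimal entanglement-assisted qubit rate, at vanishing error and in finite dimensions, when the channel acts on an i.i.d.\ mixed source correlated with a reference and leaves part of its output with the sender. Their proof invokes quantum state redistribution. We prove their theorem without invoking any coding theorem. The protocol is teleportation, with the Bell measurement replaced by weak tests for one Bell vector at a time; the sender announces which test succeeded. Its fidelity is bounded by averaging one amplitude and summing a geometric series. Decoupling, convex splitting, smooth entropies and Uhlmann's theorem are not used. For the same sources without shared entanglement, we show that the lower bound of Khanian and Leung, read with an upper limit in the block length, is the exact rate. This implies both of their unassisted bounds.
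\end{abstract}

\maketitle

\section{Introduction}

Bennett, Shor, Smolin and Thapliyal showed that, given shared randomness, a classical channel can be simulated at a communication rate equal to its capacity \cite{BSST}. The quantum version, with entanglement as the shared resource, was proved in \cite{BDHSW,BCR}. Khanian and Leung \cite{KL} brought the classical and quantum problems for i.i.d.\ sources, with and without feedback, into one model. The source is a mixed state $\rho^{AR}$, and the channel $\cN:A\to BK$ has one output for each party. Their main result \cite[Theorem~6]{KL} identifies the optimal entanglement-assisted qubit rate with a single-letter quantity $a(\rho,0)$.

The difficult step in this theorem is \emph{state splitting}: moving a part $B$ of a pure state to the receiver, at a qubit rate of half the mutual information between $B$ and the reference. In \cite{KL} this step is imported from state redistribution \cite{DY}. The usual proofs of state splitting rest on decoupling \cite{ADHW,BCR} or on the convex-split lemma \cite{ADJ}, whose analysis has since been simplified and sharpened \cite{Gour1,Gour2,Wilde}. They show that a certain mixed state is nearly a product, typically after smoothing, and then obtain the encoder from Uhlmann's theorem. The most direct construction we know is that of Berta and Cheng \cite[Secs.~2.2--2.3]{BC}, who treat arbitrary inputs and reach second-order accuracy. They approximate the channel isometry using semidefinite duality, build a collective measurement on one entangled pair per message, and control it by a second-moment estimate.

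In this paper we prove the theorem of \cite{KL} by a more elementary route. The two parties share a single maximally entangled state. The sender goes through a random list of Bell vectors, tests weakly for each in turn, and reports the position of the first success. The receiver applies the usual teleportation correction. The operators for ``accept'' and ``retry'' are written down directly from a Bell vector and three typical projectors, with no operator inverse or square root. Since the entries of the list are independent, the mean amplitude for success in a given round can be computed exactly. This first moment is all that the error analysis needs. The state is never smoothed, and the protocol consumes only $O(n)$ ebits for $n$ copies.

Several ingredients have earlier sources. Sending the index of the first accepted sample is rejection sampling, used for message compression with classical inputs in \cite{JRS,HJMR}; convex splitting was introduced as its coherent substitute \cite{ADJ}. Averaging the amplitude of a sequence of tests over a random list is the method of Lloyd, Giovannetti and Maccone for sequential decoding \cite{LGM}; see \cite{XW} for its entanglement-assisted version. Keeping a random subset of the outcomes of a measurement goes back to Winter \cite{Winter}, and random unitaries on a typical subspace were used at the mutual information rate in \cite{GPW}. That weak tests cause little disturbance is familiar from the quantum Zeno effect. What we add is the combination in Lemma~\ref{lem:tele}, in which plain stop-at-first-success sampling works on a fully quantum input.

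Our converse is the standard mutual information argument, as in quantum rate distortion \cite{DHW}, followed by the single-copy reduction and compactness also used in \cite{KL}. Arranged in this way, it does not need the decoupling lemma of \cite{KL}, the convexity of $a(\rho,\gamma)$, or any Fannes-type inequality.

We also treat the second theorem of that paper \cite[Theorem~8]{KL}, which places the unassisted rate between two regularizations of a functional $u(\rho,\gamma)$. Running the protocol of \cite{KL} with its two block lengths chosen in the opposite order shows that the lower bound is attained.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:lemma} states the teleportation lemma and recalls the two functionals. The assisted and unassisted rates are determined in Sections~\ref{sec:assisted} and~\ref{sec:unassisted}, and Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:proof} proves the lemma, and Appendix~\ref{app:facts} lists the textbook facts that we use.

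\bigskip
\noindent\textbf{Notation.}
All systems are finite dimensional, $|A|$ is the dimension of $A$, and logarithms are binary. Superscripts on a state indicate its marginals, and identity factors are often omitted. We write $S$ for the von Neumann entropy, $I(A:B)$ and $I(A:B|C)$ for the mutual and conditional mutual information, and $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$ for the fidelity. The $i$th factor of $B^n$ is $B_{[i]}$. The \emph{weight} of a projector $P$ in a state $\omega$ is $\Tr\omega P$.

\section{Setup}\label{sec:setup}

We use the model of \cite{KL}. Fix a state $\rho^{AR}$ and a channel $\cN:A\to BK$, and put $\sigma^{BKR}=(\cN\ox\id^R)\rho^{AR}$. Let $\ket\rho^{ARR'}$ purify the source, and abbreviate $T=RR'$.

In a code of block length $n$, Alice holds the part $A^n$ of $\rho^{\ox n}$ and shares a pure state on $A_0B_0$ with Bob. She applies a channel $\mathcal C_n:A^nA_0\to MK^nA_1$ and transmits $M$. Bob then applies a channel $\mathcal D_n:MB_0\to B^nB_1$. We denote the states after encoding and after decoding, both including $T^n$, by $\nu_n$ and $\xi_n$. The registers $A_1B_1$ hold any entanglement that the code returns. The code has error at most $\epsilon$ if
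\begin{equation}\label{eq:criterion}
F\big(\sigma^{\ox n}\ox\phi^{A_1B_1},\,\xi_n^{B^nK^nR^nA_1B_1}\big)\ge1-\epsilon,
\end{equation}
where $\phi$ is the pure state to be returned.

A rate $Q$ is achievable if there are codes for all $n$ with errors $\epsilon_n\to0$ and $\limsup_n\frac1n\log|M|\le Q$. The infimum of the achievable rates is denoted by $Q^*_{\rm a}$ when entanglement is free, and by $Q^*_{\rm u}$ when $A_0,B_0,A_1,B_1$ are trivial. It makes no difference whether ``free'' means any finite rate of entanglement or no restriction at all: our codes use a finite rate, and our converse assumes no bound.

\section{Teleportation Lemma and Rate Functionals}\label{sec:lemma}

The following one-shot statement is the only coding argument in the assisted case. It is proved in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:tele}
Let Alice hold the systems $CB$ of a pure state $\ket\psi^{CBT}$. Let $P_B$, $P_C$ and $\Pi$ be projectors on $B$, $C$ and $CB$, each of weight at least $1-\epsilon>0$ in $\psi$, with $\Pi$ commuting with $\psi^{CB}$. Put $d=\Tr P_B$, and suppose that $q,\eta\in(0,1]$ satisfy
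\begin{equation}\label{eq:hyp}
q\,d\;P_C(\Tr_B\Pi)P_C\le\eta\1 .
\end{equation}
Then for every integer $\ell\ge1$ there is a protocol that uses a maximally entangled state of Schmidt rank $d$ and one classical message with $\ell$ values from Alice to Bob, and whose final state $\xi^{CBT}$, with $C$ held by Alice and $B$ by Bob, satisfies
\begin{equation}\label{eq:oneshot}
\bra\psi\xi\ket\psi\ge1-\frac\eta2-e^{-2q\ell}-6\epsilon .
\end{equation}
\end{lemma}

Informally, $\eta$ is the strength of each of Alice's tests. A test succeeds with probability about $2q$, while a failure costs only about $\eta q$ in fidelity. Alice therefore succeeds after roughly $1/q$ tests, having lost only about $\eta$.

The rates are expressed through the functionals of \cite[Definition~3]{KL}.

\begin{definition}\label{def:functionals}
For $\gamma\ge0$, call a channel $\Lambda:A\to BK$ \emph{$\gamma$-feasible} if $F\big(\sigma^{BKR},(\Lambda\ox\id^R)\rho^{AR}\big)\ge1-\gamma$. Let $\ket\tau^{BKET}$ be the result of applying an isometric extension $A\to BKE$ of $\Lambda$ to $\ket\rho^{AT}$. Set
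\begin{align*}
a(\rho,\gamma)&=\inf_{\Lambda}\ \tfrac12 I(B:T)_\tau,\\
u(\rho,\gamma)&=\inf_{\Lambda,\Gamma}\ S\big((\id^B\ox\Gamma)\tau^{BE}\big),
\end{align*}
where $\Lambda$ is $\gamma$-feasible and $\Gamma:E\to E'$ is a channel with an arbitrary output system. For the source $\rho^{\ox m}$, the target state is $\sigma^{\ox m}$.
\end{definition}

The channel $\cN$ itself is $0$-feasible, so both quantities are finite. Taking $E'$ trivial gives $u(\rho^{\ox m},\gamma)\le m\log|B|$.

\section{Entanglement-assisted Simulation}\label{sec:assisted}

We now prove the main theorem of \cite{KL}.

\begin{theorem}\label{thm:assisted}
For every state $\rho^{AR}$ and channel $\cN:A\to BK$ on finite-dimensional systems, $Q^*_{\rm a}=a(\rho,0)$.
\end{theorem}

\begin{proof}
We begin with the direct part. Fix $\delta>0$ and a $0$-feasible channel $\Lambda$, and write $I=I(B:T)_\tau$ and $C=KE$. Alice applies the isometric extension of $\Lambda$ to each input, which produces $(\ket\tau^{CBT})^{\ox n}$. Define the spectral projectors
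\begin{align*}
P_B&=\big\{(\tau^{B})^{\ox n}\ge2^{-n(S(B)+\delta)}\big\},\\
\Pi&=\big\{(\tau^{CB})^{\ox n}\ge2^{-n(S(CB)+\delta)}\big\},\\
P_C&=\big\{(\tau^{C})^{\ox n}\le2^{-n(S(C)-\delta)}\big\},
\end{align*}
with entropies evaluated on $\tau$. Their weights tend to $1$ by the law of large numbers (Fact~\ref{fact:lln}). By definition, $d=\Tr P_B\le2^{n(S(B)+\delta)}$ and $\Pi\le2^{n(S(CB)+\delta)}(\tau^{CB})^{\ox n}$. Hence
\begin{align*}
d\,P_C(\Tr_{B^n}\Pi)P_C
&\le2^{n(S(B)+S(CB)+2\delta)}\,P_C(\tau^C)^{\ox n}P_C\\
&\le2^{n(S(B)+S(CB)-S(C)+3\delta)}\,\1\\
&=2^{n(I+3\delta)}\,\1,
\end{align*}
where the last line uses $S(CB)=S(T)$ and $S(C)=S(BT)$. Lemma~\ref{lem:tele} therefore applies to $\tau^{\ox n}$ with
\[
\eta=2^{-n\delta},\qquad q=2^{-n(I+4\delta)},\qquad \ell=\big\lceil2^{n(I+5\delta)/2}\big\rceil^2 .
\]
Since $q\ell\ge2^{n\delta}$, the fidelity with $\tau^{\ox n}$ tends to $1$. Discarding $E^nR'^n$ cannot lower it, and $\tau^{BKR}=\sigma^{BKR}$. So Eq.~(\ref{eq:criterion}) holds with vanishing error and trivial $A_1B_1$. Alice sends her message by superdense coding (Fact~\ref{fact:dense}), with $|M|=\sqrt\ell$. The code uses $\log d+\log|M|=O(n)$ ebits and achieves the rate $(I+5\delta)/2$. As $\delta$ and $\Lambda$ were arbitrary, $Q^*_{\rm a}\le a(\rho,0)$.

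\medskip
For the converse, consider codes that achieve a rate $Q$ with errors $\epsilon_n\to0$. Each of them satisfies
\begin{align*}
2\log|M|&\ge I(M:T^n|B_0)_{\nu_n}\\
&=I(MB_0:T^n)_{\nu_n}\\
&\ge I(B^n:T^n)_{\xi_n}\\
&=\sum_{i=1}^n I(B^nT_{[1]}\cdots T_{[i-1]}:T_{[i]})_{\xi_n}\\
&\ge\sum_{i=1}^n I(B_{[i]}:T_{[i]})_{\xi_n}.
\end{align*}
The first line is the dimension bound of Fact~\ref{fact:entropy}. The second holds because $B_0$ and $T^n$ start in a product state and the encoder acts on neither. The third and fifth are data processing. The fourth is the chain rule together with the independence of the $T_{[i]}$.

Choose $i$ with $\frac12I(B_{[i]}:T_{[i]})_{\xi_n}\le\frac1n\log|M|$. Let $\Lambda_n:A\to BK$ be the channel that places its input in position $i$, prepares $\rho^A$ in the other positions and the shared state on $A_0B_0$, runs the code, and keeps only $B_{[i]}K_{[i]}$. It maps $\ket\rho^{AT}$ to the marginal of $\xi_n$ on $B_{[i]}K_{[i]}T_{[i]}$. By Eq.~(\ref{eq:criterion}) and monotonicity of the fidelity, it is $\epsilon_n$-feasible. The channels from $A$ to $BK$ form a compact set, so a subsequence of $(\Lambda_n)$ converges. By continuity, the limit is $0$-feasible and has $\frac12I(B:T)\le Q$. Thus $a(\rho,0)\le Q$.
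\end{proof}

\section{Unassisted Simulation}\label{sec:unassisted}

Without entanglement, the bounds of \cite[Theorem~8]{KL} read
\begin{equation}\label{eq:KL}
\lim_{\gamma\to0}\lim_{m\to\infty}\frac1m u(\rho^{\ox m},\gamma)\ \le\ Q^*_{\rm u}\ \le\ \lim_{m\to\infty}\frac1m u(\rho^{\ox m},m^{-9}).
\end{equation}
We use upper limits in $m$, so that their existence need not be assumed. The next theorem gives each bound in Eq.~(\ref{eq:KL}) whenever the limits in that bound exist.

\begin{theorem}\label{thm:unassisted}
For every state $\rho^{AR}$ and channel $\cN:A\to BK$ on finite-dimensional systems,
\[
Q^*_{\rm u}=u^*:=\lim_{\gamma\downarrow0}\ \limsup_{m\to\infty}\frac1m u(\rho^{\ox m},\gamma).
\]
In particular, $Q^*_{\rm u}\le\limsup_m\frac1m u(\rho^{\ox m},\gamma_m)$ for every non-negative sequence $\gamma_m\to0$.
\end{theorem}

\begin{proof}
Since $u$ is non-increasing in $\gamma$, the outer limit is a supremum over $\gamma>0$, and the last assertion follows from the first.

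For the direct part we compress $k$ blocks of length $m$, as in \cite{KL}, but we hold $k$ fixed while $m$ grows. Fix $\delta>0$ and an integer $k\ge2$. For all large $m$ there are a $k^{-2}$-feasible channel $\Lambda$ for $\rho^{\ox m}$ and a channel $\Gamma:E\to E'$ such that the state $\theta=(\id\ox\Gamma)\tau^{B^mE}$ has $S(\theta)\le m(u^*+\delta)$.

We first bound the rank of $\theta$, following \cite[Remark~4]{KL}. By Fact~\ref{fact:channels} we may take $|E|\le(|A||B||K|)^m$, absorbing an isometry into $\Gamma$. For fixed $E'$ the entropy $S(\theta)$ is concave in $\Gamma$, so we may also take $\Gamma$ extremal, and it then has at most $|E|$ Kraus operators. The rank of $\theta$ is now at most $|B|^m|E|^2\le2^{cm}$, where $c=\log(|A|^2|B|^3|K|^2)$.

Let $Z=-\frac1m\log\lambda_x$, where the $\lambda_x$ are the eigenvalues of $\theta$ and $x$ is drawn with probability $\lambda_x$. Then $Z\ge0$ and $\EE Z\le u^*+\delta$. The rank bound gives $\Pr[Z>c+t]\le2^{-mt}\le2^{-t}$ for $t\ge0$, and so $\EE Z^2\le(c+3)^2$. The projector
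\[
P=\big\{\theta^{\ox k}\ge2^{-km(u^*+2\delta)}\big\}
\]
has rank at most $2^{km(u^*+2\delta)}$. By Chebyshev's inequality for $k$ independent copies of $Z$, its weight is at least $1-\beta_k$, where $\beta_k=(c+3)^2/(k\delta^2)$.

Alice applies the isometric extension of $\Lambda$, and then $\Gamma$, to each block. She performs Schumacher compression \cite{Schumacher}: she measures $\{P,\1-P\}$ on $(B^mE')^k$, substitutes a fixed state in the range of $P$ on the second outcome, and transmits that range. Bob discards $E'^k$. Since $P$ is a Kraus operator of the compression, any purification of $\theta^{\ox k}$ is preserved with fidelity at least $1-\beta_k$. Moreover,
\[
F\big((\tau^{B^mK^mR^m})^{\ox k},\sigma^{\ox mk}\big)\ge(1-k^{-2})^k\ge1-1/k .
\]
By Fact~\ref{fact:fidelity} and the triangle inequality for the trace norm, the code has error at most $e_k=\sqrt{2\beta_k}+\sqrt{2/k}$. This bound does not depend on $m$.

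For a general length $n$, take $m=\lceil n/k\rceil$. Alice prepares the $mk-n<k$ missing inputs herself, and the surplus outputs are discarded. Hence there is $n_k$ such that every $n\ge n_k$ admits a code of rate at most $u^*+3\delta$ and error at most $e_k$. Choose the $n_k$ increasing and use these codes for $n_k\le n<n_{k+1}$. As $e_k\to0$, the rate $u^*+3\delta$ is achievable.

\medskip
The converse is that of \cite{KL}. Dilate the encoder and the decoder to isometries $A^n\to MK^nW_A$ and $M\to B^nW_B$. Their composition extends an $\epsilon_n$-feasible channel, with environment $W_AW_B$. Let $\Gamma$ discard $W_A$. For every $\gamma>0$ and every $n$ with $\epsilon_n\le\gamma$,
\[
u(\rho^{\ox n},\gamma)\le S(B^nW_B)=S(M)\le\log|M| .
\]
Dividing by $n$, and letting first $n\to\infty$ and then $\gamma\downarrow0$, gives $u^*\le Q^*_{\rm u}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

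The direct part of the assisted theorem needs only teleportation, superdense coding and the law of large numbers. The rate can be read off from the protocol. Teleporting the typical subspace of $B^n$ costs $2S(B)$ classical bits per copy. Placing a Bell vector between the projectors $P_C$ and $\Pi$ lowers its squared norm to at most about $2^{-nI(B:C)}$, so each test can be scaled up by the inverse of this factor. What remains is $2S(B)-I(B:C)=I(B:T)$ bits.

Our results, like those of \cite{KL}, concern a known i.i.d.\ source and vanishing error. We do not reprove the theorems for arbitrary inputs in \cite{BDHSW,BCR,BC}, and we do not minimize the entanglement rate. In the unassisted case, Theorem~\ref{thm:unassisted} shows that the lower bound in Eq.~(\ref{eq:KL}) is the optimal rate. It does not decide whether the upper bound there always takes the same value, or whether one may set $\gamma=0$ before regularizing.

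\appendix

\section{Proof of Lemma~\ref{lem:tele}}\label{app:proof}

\begin{proof}
Identify $A_0$ and $B_0$ with the range of $P_B$, and let the parties share $\ket\Phi^{A_0B_0}=d^{-1/2}\sum_{i=1}^d\ket i\ket i$. Let $U_w$ be the $d^2$ Weyl (generalized Pauli) unitaries on this range. The Bell vectors $\ket{\Phi_w}^{BA_0}=(U_w\ox\1)\ket\Phi$ form an orthonormal basis of the range of $P_B\ox\1^{A_0}$. They obey the identities behind teleportation \cite{Teleport}: for uniformly random $w$ in the second, and for every $w$ and $\ket v$ in the others,
\begin{equation}\label{eq:bell}
\Tr_{A_0}\proj{\Phi_w}=\frac{P_B}{d},\qquad
\EE\proj{\Phi_w}=\frac{P_B\ox\1}{d^2},\qquad
U_w^{B_0}\bra{\Phi_w}^{BA_0}\big(\ket v^B\ket\Phi^{A_0B_0}\big)=\frac{P_B\ket v}{d}.
\end{equation}
In the last identity, and below, Bob's register $B_0$ is regarded as a subspace of his output $B$.

Put $P=P_C\ox P_B$ and $H=\Pi P\Pi$, so that $0\le H\le\1$. Define
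\[
L_w=d\sqrt q\;P_C\bra{\Phi_w}\Pi\ :\ CBA_0\to C,\qquad X_w=L_w^\dagger L_w .
\]
The first identity in Eq.~(\ref{eq:bell}) and the hypothesis (\ref{eq:hyp}) give
\[
L_wL_w^\dagger=qd\,P_C\Tr_B(P_B\Pi P_B)P_C\le qd\,P_C(\Tr_B\Pi)P_C\le\eta\1,
\]
so $0\le X_w\le\eta\1$. The other two identities give, for every $\ket v^{CBT}$,
\begin{equation}\label{eq:mean}
\EE X_w=qH\ox\1^{A_0},\qquad U_w^{B_0}L_w\ket v\ket\Phi=\sqrt q\,P\Pi\ket v .
\end{equation}

\emph{The protocol.} The parties agree on a list $w_1,\dots,w_\ell$. In round $j$, Alice measures $CBA_0$ with the Kraus operators
\[
\sqrt{2-\eta}\;L_{w_j}\quad(\text{accept}),\qquad\qquad\1-X_{w_j}\quad(\text{retry}).
\]
Because $(2-\eta)x+(1-x)^2=1-x(\eta-x)\le1$ for $0\le x\le\eta$, a third outcome (abort) completes these to a measurement. If she accepts in round $j$, she stops and sends $j$. If she aborts or exhausts the list, she outputs a fixed state on $C$ and sends $1$. On receiving $j$, Bob applies $U_{w_j}$ to $B_0$. The final state satisfies $\xi\ge\sum_{j=1}^\ell\proj{v_j}$, where
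\[
\ket{v_j}=\sqrt{2-\eta}\;U_{w_j}^{B_0}L_{w_j}(\1-X_{w_{j-1}})\cdots(\1-X_{w_1})\ket\psi\ket\Phi .
\]

\emph{The fidelity.} Draw the $w_j$ independently and uniformly, and write $\omega=\psi^{CB}$ and $h=\Tr\omega H$. By Eq.~(\ref{eq:mean}), averaging turns each retry operator into $\1-qH$, which does not act on $\ket\Phi$. Therefore
\begin{align*}
\EE\langle\psi|v_j\rangle
&=\sqrt{(2-\eta)q}\;\Tr\big[\omega P\Pi(\1-qH)^{j-1}\big]\\
&=\sqrt{(2-\eta)q}\;\Tr\big[\omega H(\1-qH)^{j-1}\big]\\
&\ge\sqrt{(2-\eta)q}\;(1-q)^{j-1}h .
\end{align*}
The first line uses the second part of Eq.~(\ref{eq:mean}). The second line holds because $\Pi$ commutes with both $H$ and $\omega$, and the third because $0\le H\le\1$. Using $\EE|z|^2\ge|\EE z|^2$ and summing the geometric series, we obtain
\[
\EE\bra\psi\xi\ket\psi\ \ge\ (2-\eta)q\,h^2\sum_{j=1}^\ell(1-q)^{2(j-1)}
\ =\ \frac{2-\eta}{2-q}\big(1-(1-q)^{2\ell}\big)h^2
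\ \ge\ \Big(1-\frac\eta2\Big)\big(1-e^{-2q\ell}\big)h^2 .
\]
Finally, $\Pi\omega\Pi\le\omega$ and $\1-P\le(\1-P_B)+(\1-P_C)$, so
\[
h=\Tr\omega\Pi-\Tr\big[\Pi\omega\Pi(\1-P)\big]\ge1-3\epsilon ,
\]
and $h^2\ge2h-1\ge1-6\epsilon$. Thus Eq.~(\ref{eq:oneshot}) holds on average, and hence for at least one list.
\end{proof}

\section{Standard Facts}\label{app:facts}

The following facts can be found in the textbook \cite{Watrous}. The Fuchs--van de Graaf inequalities and Choi's theorem are needed only in Section~\ref{sec:unassisted}.

\begin{fact}\label{fact:fidelity}
The fidelity is continuous, multiplicative on tensor products and non-decreasing under channels. It equals $1$ exactly for equal states, and $F(\proj\psi,\xi)^2=\bra\psi\xi\ket\psi$. It satisfies the Fuchs--van de Graaf inequalities $1-F(\rho,\xi)\le\frac12\|\rho-\xi\|_1\le\sqrt{1-F(\rho,\xi)^2}$.
\end{fact}

\begin{fact}\label{fact:entropy}
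The entropy is continuous and concave, and complementary parts of a pure state have equal entropy. The mutual information obeys the chain rule $I(XZ:Y)=I(Z:Y)+I(X:Y|Z)$ and does not increase under local channels. Also $|S(X|Y)|\le\log|X|$, and hence $I(X:Y|Z)=S(X|Z)-S(X|YZ)\le2\log|X|$.
\end{fact}

\begin{fact}\label{fact:lln}
For a state $\omega$ and $\delta>0$, the eigenvalues of $\omega^{\ox n}$ that lie in $[2^{-n(S(\omega)+\delta)},2^{-n(S(\omega)-\delta)}]$, counted with multiplicity, have sum tending to $1$. This is the weak law of large numbers for the logarithm of a random eigenvalue of $\omega$.
\end{fact}

\begin{fact}[Superdense coding \cite{Dense}]\label{fact:dense}
Given a maximally entangled state of Schmidt rank $r$, a classical message with $r^2$ values can be sent without error by transmitting one system of dimension $r$.
\end{fact}

\begin{fact}[Stinespring; Choi \cite{Choi}]\label{fact:channels}
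A channel from $X$ to $Y$ has an isometric extension with environment of dimension at most $|X||Y|$, from which every other isometric extension is obtained by an isometry on the environment. An extreme point of the convex set of channels from $X$ to $Y$ has a representation with at most $|X|$ Kraus operators.
\end{fact}

\end{document}
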